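# Finite-Step Diffusion Refinement Can Inflate the Variance of a Perfect Proposal

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrid action policies draw a proposal from a flow model, add Gaussian noise, and remove that noise in a few diffusion steps. For Gaussian targets, these steps are known to shrink the variance. We ask whether this is a property of the sampler or of the Gaussian model. We study deterministic first-order (DDIM) refinement with the exact denoiser and a perfect proposal. Let $R\ge1$ bound the ratio of the added noise energy to the total variance of the target.

One step never increases the variance, but two steps can increase it by an arbitrarily large factor. On a geometric noise grid, $N\ge2$ steps can multiply it by $c^NR^{1-(3/4)^{N-1}}$, provided $R^{(3/4)^N}\ge C$. Here $c$ and $C$ depend only on the step ratio. Conversely, no target or grid gives a factor above $\min\{16^{N-1}R^{1-(1/2)^{N-1}},10NR\}$. The worst case therefore reaches $R/\operatorname{polylog}R$ after $\Theta(\log\log R)$ steps. At that point the output carries almost as much energy as the added noise. Our examples are high-dimensional mixtures and rely on exact denoising of very rare components.

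## 1 Introduction

A diffusion model can refine an existing sample by adding noise and denoising from an intermediate level (Meng et al., 2022; Chung et al., 2022). FReD-VLA uses this idea for robot actions (Anonymous, 2026). A Flow model proposes an action chunk. An Action Distribution Calibrator (ADC) adds noise, and a short diffusion run produces the final action.

The analysis of FReD-VLA separates proposal error from sampling error. To isolate the latter, it replaces the proposal by an exact sample from a Gaussian target. Each denoising step then loses some variance. Discretization errs on the cautious side, since it pulls actions toward their mean.

Demonstrations are often multimodal, so it is natural to ask: **can refinement of a perfect proposal, with a perfect denoiser, increase its variance?** Both extreme budgets suggest that it cannot. One step returns a conditional expectation, which shrinks the variance of every target. The exact probability flow preserves the target.

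We show that the budgets in between behave differently. One step leaves the state slightly too concentrated. A rare component of the target may explain this state better than the main component does. That component then controls the next step, and it can distort the state enough to activate another one. The distortion grows quickly along this chain.

Our contributions are as follows:

- We construct targets on which exact DDIM inflates the variance with probability close to one. The construction works for every fixed step ratio when the dimension and the noise-to-signal ratio $R$ are large enough.
- We prove upper bounds for all finite-variance targets and all decreasing grids. Together with the construction, they show that $\Theta(\log\log R)$ steps are necessary and sufficient for inflation by $R/\operatorname{polylog}R$.
- We extend the upper bound to arbitrary finite-variance proposals and the construction to the ideal one-step Flow proposal.

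## 2 Related Work

### 2.1 Variance loss in few-step sampling

Sabour et al. (2024) analyze DDIM (Song et al., 2021) on Gaussian data through sampling angles. FReD-VLA extends this calculation to imperfect proposals. Li and Wang (2026) use the shrinkage of Gaussian modes to explain why fewer steps can lower single-sample error. Hurault et al. (2026) and Becker et al. (2026) optimize schedules using Gaussian error formulas. Beyler and Bach (2025) write one DDIM step as a conditional expectation, which gives one-step shrinkage for all targets.

An ancestral sampler with an added variance correction can overshoot the target variance (arXiv:2612.25401). Our sampler has no correction and adds no noise after the ADC. We know of no earlier example of unbounded inflation in this setting.

### 2.2 Warm starts and off-distribution inputs

Anand et al. (2026) bound the Kullback–Leibler error of re-noising followed by exact dynamics. Zhou (2026) shows that small score errors need not give Wasserstein convergence. In our examples the denoiser is exact everywhere, and discretization alone causes the failure.

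### 2.3 Posterior means and random codebooks

Chen (2023) studies scalar posterior means under a mismatched prior. Neykov (2025) shows that a posterior mean can be polynomially suboptimal on an ellipsoid. These results concern one estimate. We study how successive estimates amplify each other's errors.

Our building block is a random codebook near the freezing point of the random energy model (Derrida, 1981). Its analysis uses the Stein identity familiar from exponential weighting (Leung and Barron, 2006). Our upper bound uses the variational argument behind mean shift (Carreira-Perpiñán, 2007).

## 3 Analysis of Few-Step Refinement

### 3.1 Problem formulation

Fix the task condition. Let $X\sim p_0$ be an action chunk in $\mathbb R^n$, with mean $\mu$ and total variance $V=\mathbb E\|X-\mu\|^2\in(0,\infty)$. Throughout, $Z$ denotes independent standard Gaussian noise. The exact denoiser is $f(y,r)=\mathbb E[X\mid X+rZ=y]$.

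Take a proposal $a_F\sim p_F$ and a grid $r_b=r_0>\dots>r_N=0$. In the rescaled coordinates of FReD-VLA, the ADC and the refinement steps are

$$
y_0=a_F+r_bZ,\qquad y_{j+1}=q_jy_j+(1-q_j)f(y_j,r_j),\qquad q_j=\frac{r_{j+1}}{r_j}. \tag{1}
$$

The proposal is *perfect* if $p_F=p_0$. We measure the ADC strength by a number $R\ge1$ with

$$
nr_b^2\le RV. \tag{2}
$$

For an isotropic Gaussian, $nr_b^2/V$ is the squared tangent of the starting angle.

### 3.2 Refining a perfect proposal

**Limits on inflation.** The first result needs no smoothness, log-concavity, or grid regularity.

**Theorem 1** (Upper bound)**.** *For every target and grid satisfying (2), a perfect proposal gives*

$$
\mathbb E\|y_N-\mu\|^2\le\min\left\{16^{N-1}R^{1-(1/2)^{N-1}},\ 10NR\right\}V .
$$

For $N=1$, the factor is one. For every $N\ge2$, some polynomial dependence on $R$ is unavoidable.

**Theorem 2** (Variance inflation)**.** *Fix $q\in(0,1)$ and use $r_j=q^jr_b$ for $j<N$. There are positive constants $c,C,A,R_0$, depending only on $q$, with the following property. Consider either case:*

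*(a) $N\ge2$, $R^{(3/4)^N}\ge C$, and $G=c^NR^{1-(3/4)^{N-1}}$;*

*(b) $R\ge R_0$, $N\ge\log_{4/3}\log R$, and $G=R/(\log R)^A$.*

*For every $\eta>0$, there are a dimension $n$ and a symmetric target satisfying (2) such that a perfect proposal gives*

$$
\mathbb E\,y_N=0,\qquad \mathbb P\left(\|y_N\|^2\ge GV\right)\ge1-\eta .
$$

*The target is within total variation distance $\eta$ of a degenerate Gaussian.*

Case (b) shows that the worst case persists when the grid continues to arbitrarily small noise levels. Appendices A and B prove the two theorems.

**From inflation to denoising steps.** Let $\rho_N(R)$ be the supremum of the output variance divided by $V$, for a perfect proposal. The supremum is over all dimensions, targets, and $N$-step grids satisfying (2).

**Corollary 3** (Steps needed for near-maximal inflation)**.** *For a sufficiently large absolute constant $A'$, as $R\to\infty$,*

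$$
(1-o(1))\log_2\log R\ \le\ \min\left\{N:\rho_N(R)\ge\frac{R}{(\log R)^{A'}}\right\}\ \le\ \lceil\log_{4/3}\log R\rceil .
$$

*Moreover, $\rho_N(R)=R^{1+o(1)}$ whenever $\log_{4/3}\log R\le N\le R^{o(1)}$.*

*Proof.* Theorem 2(b) with $q=1/2$ gives the right inequality. For the left one, Theorem 1 requires $2^{1-N}\log R\le N\log16+A'\log\log R$. If $N\le\log_2\log R$, this forces $2^N\gtrsim\log R/\log\log R$. The last claim combines Theorem 2(b) with the bound $10NR$. ∎

### 3.3 The amplification mechanism

The target is a mixture with one component for each step. Its weights are fixed, but its posterior moves from one component to the next.

The main building block is a *cell* of dimension $t^4$ containing about $e^{t^2/2}$ codewords of length $t$. On pure noise, this codebook loses only $O(1)$ in expected log-likelihood. Its denoiser nevertheless has mean squared norm of order $t$. One DDIM step therefore creates a likelihood gain of order $t$ for a rescaled copy of the codebook.

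The next component collects this gain and uses it to pay for about $t$ new cells. These cells are smaller, with $t$ replaced by $t^{3/4}$, so the total dimension stays controlled. Starting from $t=R^{1/4}$ gives the exponent $\frac14+\frac14\cdot\frac34+\cdots$ in Theorem 2.

### 3.4 Imperfect proposals

Write $\delta_F=W_2(p_F,p_0)$. An exact Flow model has initial velocity $\mu-z$ at its Gaussian seed $z$. Without clipping, one Euler step thus proposes $a_F=\mu$.

**Theorem 4** (Flow proposals)**.** *Assume (2).*

*(a) Every proposal with finite second moment satisfies*

$$\mathbb E\|y_N-\mu\|^2\le16^NR^{1-(1/2)^N}(\sqrt V+\delta_F)^2 .$$

*(b) For $a_F=\mu$, the conclusion of Theorem 2 holds with $G=c^{N+1}R^{1-(3/4)^N}$, provided $N\ge1$ and $R^{(3/4)^{N+1}}\ge C$. The grid is geometric, and $c,C$ depend only on its ratio.*

*(c) For $a_F=\mu$ and $N=1$, we have $\mathbb E\|y_1-\mu\|^2\le\sqrt6\,R^{1/4}V$.*

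Parts (b) and (c) show that $R^{1/4}$ is the exact worst-case order for one Flow evaluation followed by one diffusion evaluation.

## 4 Consequences for Flow-Initialized Refinement

### 4.1 Does the Gaussian error analysis extend?

For a Gaussian target and a perfect proposal, the Wasserstein sampling error never exceeds $\sqrt V$. In Theorem 2 it is at least $(\sqrt{(1-\eta)G}-1)\sqrt V$. Closeness to a Gaussian in total variation does not protect the bound.

The temporal metric of FReD-VLA satisfies $I/n\preceq Q_\lambda\preceq(1+8\lambda)I/n$. Using it changes our variance ratios by at most a factor $1+8\lambda$.

### 4.2 What happens to paired error?

Against an independent expert action, the mean squared error is $V+\mathbb E\|y_N-\mu\|^2$. An exact sampler gives $2V$ (Blau and Michaeli, 2018). Gaussian shrinkage suggests that few-step refinement stays below this value. Theorem 2 shows that it can be larger by an arbitrary factor.

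### 4.3 When is large inflation impossible?

If $R=O(1)$, Theorem 1 bounds the factor by $O(N)$. Log-concavity also removes the dependence on $R$. In that case the posterior covariance is at most $r^2I$ (Brascamp and Lieb, 1976), so each step is 1-Lipschitz. Applied to $X+r_jZ$, step $j$ lands within $\sqrt V$ of $X+r_{j+1}Z$ in $L^2$. Hence a perfect proposal has Wasserstein error at most $N\sqrt V$.

## 5 Conclusion

Variance shrinkage is not a general property of DDIM refinement. It holds for one step and for Gaussian targets, but it can fail by an arbitrarily large factor at two steps. After $\Theta(\log\log R)$ steps, the worst-case output is almost as dispersed as the ADC noise.

Two limitations remain. For a perfect proposal and fixed $N\ge2$, our lower and upper exponents do not match. The examples also use exponentially rare components, so they do not show that trained policies behave this way. They show that a general guarantee needs an assumption that controls such components.

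## A Upper bounds on variance inflation

This appendix proves Theorem 1 and parts (a) and (c) of Theorem 4. Translate so that $\mu=0$. Write $p_r$ for the density of $X+rZ$ and $\Sigma(y,r)$ for the posterior covariance. Differentiating the posterior gives $\nabla_yf=\Sigma/r^2$.

### A.1 A potential for one step

The Gibbs variational formula gives

$$
U_r(y):=-2r^2\log\int e^{-\|y-x\|^2/2r^2}p_0(dx)=\min_\pi\left\{\int\|y-x\|^2\pi(dx)+2r^2\,\mathrm{KL}(\pi\|p_0)\right\}.
$$

The posterior at $y$ attains the minimum. Evaluating at this posterior and at $p_0$ yields

$$
\|y-f\|^2+\operatorname{tr}\Sigma\le U_r(y)\le\|y\|^2+V. \tag{3}
$$

Let $y'=qy+(1-q)f(y,r)$, with $0<q<1$. Use the same posterior in the formula for $U_{qr}(y')$. Since $y'-f=q(y-f)$,

$$
U_{qr}(y')\le q^2U_r(y)+(1-q^2)\operatorname{tr}\Sigma\le U_r(y)-(1-q^2)\|y-f\|^2. \tag{4}
$$

Sum (4) along the trajectory, using (3) for the last step. This gives

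$$\sum_j(1-q_j^2)\|y_j-f(y_j,r_j)\|^2\le\|y_0\|^2+V.$$

Since $(1-q_j)^2\le1-q_j^2$, Cauchy–Schwarz implies $\|y_N-y_0\|^2\le N(\|y_0\|^2+V)$. For a perfect proposal, $\mathbb E\|y_0\|^2\le2RV$. Hence $\mathbb E\|y_N\|^2\le(4+6N)RV\le10NRV$.

### A.2 Growth of the distribution mismatch

Let $\nu_j$ be the law of $y_j$. For $j<N$, draw $X_j$ from the posterior at $(y_j,r_j)$. Define

$$
\kappa_j=2r_j^2\,\mathrm{KL}(\nu_j\|p_{r_j}),\qquad T_j=\mathbb E\|X_j\|^2,\qquad P_j=\mathbb E\|y_j\|^2-nr_j^2 .
$$

For $q_j>0$, the step map is the gradient of a smooth function with Hessian at least $q_jI$. It is therefore a diffeomorphism, and the densities satisfy $\nu_{j+1}(y_{j+1})\le q_j^{-n}\nu_j(y_j)$. Also, $p_r=(2\pi r^2)^{-n/2}e^{-U_r/2r^2}$. The first inequality in (4) now gives

$$
\kappa_{j+1}\le q_j^2\kappa_j+(1-q_j^2)\,\mathbb E\operatorname{tr}\Sigma(y_j,r_j)\le\max\{\kappa_j,T_j\}. \tag{5}
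$$

Put $W_j=(y_j-X_j)/r_j$ and $\gamma=\mathcal N(0,I)$. The law of $(X_j,W_j)$ has density $(\nu_j/p_{r_j})(x+r_jw)$ relative to $p_0\otimes\gamma$. Its relative entropy is thus $\kappa_j/2r_j^2$.

Talagrand's inequality states that $W_2^2(\nu,\gamma)\le2\,\mathrm{KL}(\nu\|\gamma)$ for every law $\nu$ (Talagrand, 1996). Apply it conditionally on $X_j$ and use the chain rule for relative entropy. We obtain a standard Gaussian $Z_j$, independent of $X_j$, with

$$
y_j=X_j+r_jZ_j+\zeta_j,\qquad \mathbb E\|\zeta_j\|^2\le\kappa_j. \tag{6}
$$

Equation (1) can be written as $y_{j+1}=\mathbb E[X_j+r_{j+1}Z_j+q_j\zeta_j\mid y_j]$. The triangle and Jensen inequalities give

$$
\sqrt{T_j+nr_j^2}\le\sqrt{P_j+nr_j^2}+\sqrt{\kappa_j},\qquad
\sqrt{P_{j+1}+nr_{j+1}^2}\le\sqrt{T_j+nr_{j+1}^2}+\sqrt{\kappa_j}. \tag{7}
$$

### A.3 Proof of the finite-budget bounds

Suppose $\max\{P_j,\kappa_j\}\le B$. Squaring (7) and using (2) gives

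$$
T_j\le4B+2\sqrt{BRV},\qquad P_{j+1}\le2T_j+2B+2\sqrt{BRV}\le10B+6\sqrt{BRV}. \tag{8}
$$

By (5), the last expression also bounds $\kappa_{j+1}$ when $j+1<N$. Starting from a bound $B_0\ge V$, induction therefore gives the bound $16^lR^{1-2^{-l}}B_0$ after $l$ steps. At the endpoint, $P_N=\mathbb E\|y_N\|^2$.

For a perfect proposal, $\kappa_0=0$ and $T_0=V$. Equations (5) and (7) give $P_1\le V$ and, if $N\ge2$, $\kappa_1\le V$. Applying the induction to the remaining $N-1$ steps proves Theorem 1.

For a general proposal, convexity of relative entropy under an optimal coupling gives $\kappa_0\le\delta_F^2$. Also, $P_0\le(\sqrt V+\delta_F)^2$. This proves Theorem 4(a).

Finally, let $a_F=0$ and $N=1$. Then $P_0=0$ and $\kappa_0\le V$, so $T_0\le6\sqrt R\,V$. Gaussian integration by parts gives

$$\mathbb E\langle X_0,y_0\rangle=\mathbb E\operatorname{tr}\Sigma(y_0,r_b)=T_0-\mathbb E\|y_1\|^2.$$

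By (6), $\mathbb E\|y_1\|^2=-\mathbb E\langle X_0,\zeta_0\rangle\le\sqrt{T_0\kappa_0}$. This proves Theorem 4(c). ∎

## B Construction of the inflating targets

This appendix proves Theorem 2 and Theorem 4(b). Scale so that $r_j=q^j$, and put $h=(1-q)/q$.

### B.1 One amplifying cell

Let $t$ be an integer and $m=t^4$. Let $\mathcal U$ be a finite symmetric multiset of unit vectors in $\mathbb R^m$, and let $\sigma_t$ be uniform on $t\,\mathcal U$. For $s>0$, define

$$
\psi_s(z)=\log\int e^{s\langle x,z\rangle-s^2t^2/2}\sigma_t(dx),\qquad\psi=\psi_1 .
$$

The function $\psi$ is convex, and $\|\nabla\psi\|\le t$. Jensen's inequality gives $\mathbb E\psi_s(Z)\le0$. Write $Z'=Z+h\nabla\psi(Z)$.

**Lemma 5** (Amplifying cell)**.** *There is an absolute constant $C_0\ge1$ such that, for all $t$ large in terms of $h$, some $\mathcal U$ satisfies:*

*(i) $\mathbb E\psi(Z)\ge-C_0$ and $\mathbb E\|\nabla\psi(Z)\|^2\ge t$;*

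*(ii) $\mathbb E\psi(Z')\ge ht-C_0$;*

*(iii) $\mathbb E\psi_s(Z')\le-(s-1)^2t^2/4$ for all $s\ge1+h$;*

*(iv) $\mathbb E\psi_s(Z'')\le(1+2h)^2t^2/2$ for all $s>0$ and all random vectors $Z''$ with $\|Z''-Z\|\le2ht$.*

*Proof.* Let $M=\lfloor\frac12e^{(t-1)^2/2}\rfloor$. Take $\mathcal U=\{\pm u_1,\dots,\pm u_M\}$, with independent uniform unit vectors $u_i$. The constants $c_i$ below are absolute and positive.

**Likelihood cost.** Fix $z$ and put $\xi=(\|z\|^2-m)/t^2$. Suppose $|\xi|\le t/2$. The variables $\tau_i=\langle u_i,z\rangle$ have density

$$
\frac{\beta_m}{\|z\|}\left(1-\frac{\tau^2}{\|z\|^2}\right)^{(m-3)/2},\qquad\beta_m\asymp\sqrt m .
$$

Use $\log(1-x)\ge-x-x^2$ for $0\le x\le1/2$, together with $m/\|z\|^2\le1+2|\xi|/t^2$. For $|\tau|\le t$, the density is at least $c_1e^{-\tau^2/2-|\xi|}$. Set

$$
S=\frac1M\sum_ie^{t\tau_i-t^2/2}\,\mathbf 1\{t-3\le\tau_i\le t-2\}.
$$

Then $\mathbb ES\ge c_2e^{-|\xi|}$. Each term, including the factor $1/M$, is at most $4e^{-t}$. Thus $\operatorname{Var}S\le4e^{-t}\mathbb ES$. By Chebyshev's inequality, $S\ge\mathbb ES/2$ except with probability $c_3e^{-t/2}$.

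We have $e^{\psi(z)}\ge S/2$, and symmetry always gives $\psi(z)\ge-t^2/2$. For $z=Z$, we have $\mathbb E\xi^2=2$. Averaging over both $Z$ and the codebook gives

$$
\mathbb E[-\psi(Z)]\le c_4+\mathbb E|\xi|+\frac{t^2}{2}\left(c_3e^{-t/2}+\frac8{t^2}\right)\le C_0 .
$$

Fix a codebook satisfying this bound.

**Size of the denoiser.** Let $H=\max_{u\in\mathcal U}\langle u,Z\rangle\ge0$. The Gaussian maximal inequality gives $\mathbb EH\le\sqrt{2\log(2M)}\le t-1$. The Gaussian Poincaré inequality gives $\operatorname{Var}H\le1$, so $\mathbb EH^2\le t^2$.

Put $F=\mathbb E\|\nabla\psi(Z)\|^2$. The Laplacian of $\psi$ is $t^2-\|\nabla\psi\|^2$. Integration by parts yields

$$
t^2-F=\mathbb E\langle Z,\nabla\psi(Z)\rangle\le t\,\mathbb EH\le t^2-t .
$$

This completes (i). Convexity gives $\psi(Z')\ge\psi(Z)+h\|\nabla\psi(Z)\|^2$, which proves (ii).

We also need an upper bound on $F$. Jensen's inequality under the posterior gives

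$$\psi_s(z)\ge\psi(z)+(s-1)\langle z,\nabla\psi(z)\rangle-(s^2-1)t^2/2.$$

Take expectations with $s=1-1/t$. This gives $0\ge-C_0+F/t-1/2$, so $F\le2C_0t$.

**Other scales.** For $s\ge1+h$, bounding each exponent gives

$$
\psi_s(Z')\le\psi(Z)+(s-1)tH-\tfrac12(s^2-1)t^2+sht\|\nabla\psi(Z)\| .
$$

The expectation is at most $-(s-1)^2t^2/2+sh\sqrt{2C_0}\,t^{3/2}$. Since $sh\le(1+h)(s-1)$ and $s-1\ge h$, this proves (iii) for large $t$. Maximizing the exponent over $s$ gives $\psi_s(Z'')\le(H+2ht)^2/2$, which proves (iv). ∎

### B.2 The mixture and its intended trajectory

We first treat Theorem 2(a), with $J=N-1$. Define constants depending only on $q$:

$$
a=2(1+h/2)^2,\qquad \Delta=\mathrm{KL}\big(\mathcal N(0,a)\,\|\,\mathcal N(0,1+q^{-2})\big),
$$

$$
\theta=\frac{h^2}{8(1+2h)^2},\qquad\epsilon=\min\left\{\frac1{4C_0},\frac1{2h\theta},\frac1{8\Delta}\right\}.
$$

Here $\Delta>0$, because $1+q^{-2}-a=h^2/2$. For $1\le j\le J$, define $t_j,g_j,\alpha_j$ by

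$$
t_1=\lfloor R^{1/4}\rfloor,\quad t_{j+1}=\lfloor t_j^{3/4}\rfloor,\qquad
g_1=\Delta,\quad\alpha_j=\epsilon g_j,\quad g_{j+1}=h\theta\alpha_jt_j .
$$

Induction gives $t_j\ge R^{(3/4)^{j-1}/4}/16$. By choosing $C$ large, we may assume that every $t_j$ exceeds any prescribed constant depending on $q$. In particular, $g_j$ increases with $j$. We also have

$$
\alpha_Jt_J=\epsilon\Delta(\epsilon h\theta)^{J-1}\prod_{j=1}^Jt_j\ge c_q^{\,J}R^{1-(3/4)^J}, \tag{9}
$$

where $c_q$ denotes a positive constant depending only on $q$.

**Coordinates.** We let an integer $k$ tend to infinity with all other parameters fixed. Group 0 has $k$ scalar coordinates. For $1\le j\le J$, group $j$ has $\lfloor\alpha_jk\rfloor$ cells of dimension $t_j^4$. Of these, $\lfloor\theta\alpha_jk\rfloor$ are *marked*.

**Components.** Each component is a product over coordinates and cells. It is zero wherever no law is specified.

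- $\pi_0$ is $\mathcal N(0,1)$ on each coordinate of group 0.
- $\pi_1$ is $\mathcal N(0,(a-1)r_1^2)$ on each coordinate of group 0. On each cell of group 1, it is $\sigma_{t_1}$ scaled by $r_1$.
- For $j\ge2$, $\pi_j$ is $\sigma_{t_{j-1}}$ scaled by $r_j$ on each marked cell of group $j-1$. On each cell of group $j$, it is $\sigma_{t_j}$ scaled by $r_j$.

The target is $p_0\propto\sum_ie^{-kb_i}\pi_i$, where $b_0=0$, $b_1=\Delta/2$, and $b_i=\Delta$ for $i\ge2$.

This target is symmetric and approaches $\pi_0$ in total variation. Also, $V/k\to1$. The numbers $\alpha_jt_j^4$ decrease by at least half at each stage, and $\alpha_1t_1^4\le R/8$. Hence $n\le k(1+R/4)$, and (2) holds for large $k$.

**Dynamics.** Put $z_j=y_j/r_j$ and

$$
\Psi_{i,j}(z)=\log\int e^{\langle x,z\rangle/r_j-\|x\|^2/2r_j^2}\,\pi_i(dx).
$$

Equation (1) becomes

$$
z_{j+1}=z_j+h\sum_iw_i\nabla\Psi_{i,j}(z_j),\qquad w_i\propto e^{\Psi_{i,j}(z_j)-kb_i}, \tag{10}
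$$

for $j<N-1$. The output is $r_{N-1}\sum_iw_i\nabla\Psi_{i,N-1}(z_{N-1})$.

The *intended trajectory* uses only component $j$ at step $j$. It starts from $\tilde z_0\sim\pi_0*\mathcal N(0,I)$ and follows $\tilde z_{j+1}=\tilde z_j+h\nabla\Psi_{j,j}(\tilde z_j)$.

On group 0, its coordinate variance is $a$ at level 1 and at most $a(1+h)^2$ afterward. A cell of group $i\ge1$ contains pure noise $Z$ through level $i$, and $Z'$ at level $i+1$. An unmarked cell never moves again. A marked cell moves at most once more, so it stays within $2ht_i$ of $Z$.

The cells are independent. By the law of large numbers, $\Psi_{i,j}(\tilde z_j)/k$ converges in probability to a constant $\ell_{i,j}$.

### B.3 Each component wins at its own step

We claim that

$$
\ell_{j,j}-b_j>\ell_{i,j}-b_i\qquad\text{for all }i\ne j. \tag{11}
$$

For $i>j\ge1$, component $i$ sees only pure noise. Jensen's inequality then gives $\ell_{i,j}\le0$.

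**Level 0.** The state has exactly the noisy law of $\pi_0$. Nonnegativity of relative entropy gives $\ell_{i,0}\le\ell_{0,0}$. Since $b_i>0$ for $i\ge1$, (11) follows.

**Level 1.** Let $D=\mathrm{KL}(\mathcal N(0,a)\|\mathcal N(0,1))\ge0$. Then $\ell_{0,1}=D-\Delta$. Lemma 5(i) gives

$$\ell_{1,1}-b_1\ge D-C_0\alpha_1-\Delta/2\ge D-3\Delta/4.$$

Every later component has $\ell_{i,1}-b_i\le-\Delta$. This proves (11) at level 1.

**Levels $j\ge2$.** Lemma 5(i) and (ii) give

$$
\ell_{j,j}\ge\theta\alpha_{j-1}(ht_{j-1}-C_0)-C_0\alpha_j\ge\tfrac58g_j. \tag{12}
$$

Any log-likelihood ratio of the form $\Psi$ is at most $\|z\|^2/2$ on the coordinates it uses. Group 0 therefore contributes at most $C_1=a(1+h)^2/2$. In particular, $\ell_{0,j}\le C_1$.

Now take $1\le i<j$ and put $s=r_i/r_j\ge1+h$. By Lemma 5(iii) and (iv), group $i$ contributes to $\ell_{i,j}$ at most

$$
\alpha_it_i^2\left[-\frac{(1-\theta)(s-1)^2}{4}+\frac{h^2}{16}\right]\le-\frac{\alpha_it_i^2(s-1)^2}{16}.
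$$

For $i\ge2$, group $i-1$ contributes at most $h^2\alpha_{i-1}t_{i-1}^2/16$, by Lemma 5(iv). Moreover,

$$\alpha_it_i^2\ge\epsilon h\theta\,\alpha_{i-1}t_{i-1}^{5/2}/4\ge2\alpha_{i-1}t_{i-1}^2.$$

For $i=1$, group 0 contributes at most $C_1\le h^2\alpha_1t_1^2/32$. In both cases,

$$
\ell_{i,j}\le-\alpha_it_i^2(s-1)^2/32<0. \tag{13}
$$

Thus every competitor has $\ell_{i,j}-b_i\le C_1$. Since $g_j\ge g_2=\epsilon h\theta\Delta t_1$ is large, (12) proves (11).

### B.4 Proof of Theorem 2(a)

With probability tending to one, the perfect proposal comes from $\pi_0$. We can therefore couple the trajectories so that $z_0=\tilde z_0$ with probability tending to one.

The Hessian of each $\Psi_{i,j}$ is block diagonal. Each block is a bounded posterior covariance, with a bound independent of $k$. Hence all gradients are $L$-Lipschitz for a constant $L$ independent of $k$. They vanish at zero by symmetry.

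By (11), there is $\delta>0$ such that the following holds with probability tending to one. At each level, $\|\tilde z_j\|\le k$, and the log-weight of component $j$ at $\tilde z_j$ exceeds every other log-weight by $2\delta k$.

Work on this event and suppose $\|z_j-\tilde z_j\|=O(ke^{-\delta k})$. Replacing $\tilde z_j$ by $z_j$ changes the log-weights by $o(1)$. The other components then have total posterior weight at most $Ne^{-\delta k}$. Consequently,

$$
\Big\|\sum_iw_i\nabla\Psi_{i,j}(z_j)-\nabla\Psi_{j,j}(\tilde z_j)\Big\|\le L\|z_j-\tilde z_j\|+2L(k+1)Ne^{-\delta k}=O(ke^{-\delta k}).
$$

Equation (10) closes the induction. The true and intended outputs differ by $o(1)$ in probability.

On group $J$, the intended output consists of independent copies of $r_J\nabla\psi(Z)$. Lemma 5(i) and the law of large numbers give

$$\|y_N\|^2/V\ge q^{2J}\alpha_Jt_J-o_{\mathbb P}(1).$$

Equation (9) gives the stated factor after adjusting $c$. The denoiser of a symmetric target is odd, so the output has mean zero. ∎

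### B.5 Proof of Theorem 2(b)

Enlarge $C$ so that $C\ge e^2$. Choose the largest $J$ with $R^{(3/4)^{J+1}}\ge C$. For large $R$, we have $J\ge2$ and $N\ge J+2$.

Build the components $\pi_0,\dots,\pi_J$ as above. Add a group $*$ of $\lfloor\alpha_Jk\rfloor$ scalar coordinates, and let $\pi_J$ be $\mathcal N(0,r_J^2)$ on each of them. The dimension is now at most $k(1+3R/8)$, so (2) still holds for large $k$.

For $J<j<N$, add a component $\pi_j$ with $b_j=\Delta$. It is supported on group $*$, where its coordinates are independent $\mathcal N(0,v_j)$. Set $v_j=(a_j-1)r_j^2$, where $a_j$ is the coordinate variance of $\tilde z_j$ on that group. Direct substitution gives

$$
a_{J+1}=(1+h/2)^2,\qquad
a_{j+1}=a_j\big(1+h(1-1/a_j)\big)^2,\qquad
v_{j+1}=v_j\left(1-\frac{(1-q)^2}{a_j}\right).
$$

The numbers $a_j$ grow at least geometrically. Thus the $v_j$ are strictly decreasing and stay above $c_qr_J^2$.

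We check (11) again. Through level $J$, group $*$ contains pure noise, so the bounds on later components still apply. The value $\ell_{J,J}$ falls by at most $\alpha_J/10\le g_J/40$. This fits within the slack in (12).

At a level $j>J$, the new component $\pi_j$ matches the state on group $*$ exactly. It strictly beats the other new components, since their variances differ from $v_j$. It also has

$$
\ell_{j,j}=\alpha_J\,\mathrm{KL}\big(\mathcal N(0,a_j)\|\mathcal N(0,1)\big)\ge c_q\alpha_J>C_1+\Delta,
$$

because $\alpha_J\ge\epsilon g_2$ is large. Component 0 still has $\ell_{0,j}\le C_1$, and (13) still applies for $1\le i<J$.

For $i=J$, put $s=r_J/r_j$. Each step multiplies the state on group $*$ by at most $1+h$, so $a_j\le s^2$. This group adds at most

$$\alpha_Js^2/2\le\alpha_J(1+1/h)^2(s-1)^2/2$$

to the bound (13). The total remains negative for large $t_J$.

The argument of Section B.4 now applies without change. The intended output has coordinate variance $v_{N-1}(1-1/a_{N-1})\ge c_qq^{2J}$ on group $*$. The inflation factor is therefore at least

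$$c_qq^{2J}\alpha_J\ge c^JR^{1-(3/4)^{J-1}},$$

after adjusting $c$. Maximality of $J$ gives $R^{(3/4)^{J-1}}<C^{64/27}$, and $J=O(\log\log R)$. The factor is at least $R/(\log R)^A$. ∎

### B.6 Proof of Theorem 4(b)

Use the construction of Section B.2 with $J=N$, but set $a=1$ and recompute $\Delta$ and $\epsilon$. We still have $\Delta>0$. Start the sampler at level 1, so that $r_b=r_1=q$. Condition (2) continues to hold.

The proposal is $\mu=0$, so $z_1$ is standard Gaussian. Its coordinate variance on group 0 is $a$, as required. All comparisons in Section B.3 for levels $j\ge1$ remain valid. Section B.4 then applies to the $N$ steps at levels $1,\dots,N$. Equation (9) gives the factor $c^{N+1}R^{1-(3/4)^N}$. ∎
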